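# Model Averaging under Misspecification: The Limits of Second-Order and Higher-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order PAC-Bayes methods choose a model average by looking at the models two at a time, and their multi-sample successors look at them $k$ at a time. We determine how far this approach can be taken. For $K$ arbitrary models, we compute the minimax excess cross-entropy, relative to the best model average, over all learning rules that use only the joint behavior of $k$ models at a time. It is $\ln K$ for $k=1$, which uniform weights achieve without data, and exactly $\ln(K/2)$ for $k=2$. Thus second-order information is worth one bit in the worst case, whatever bound or diversity measure is used. For all $k\le\sqrt K$ the answer is $\ln(K/k^2)$ within three nats. Beyond $\sqrt K$ it decays exponentially, and we find the exact exponent. We give rules that attain these guarantees without any boundedness assumption. In contrast, the minimizers of the existing second-order and multi-sample bounds have unbounded excess cross-entropy with only two models.

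## 1 Introduction

When a model family is misspecified, an average of its members can predict much better than any one of them. The Bayesian posterior misses this gain, because it concentrates on the best single model. Masegosa [1] traced the problem to a first-order Jensen inequality. He replaced it by a second-order inequality, whose extra term rewards diversity between pairs of models, and proved that the resulting oracle bound never leads to worse predictions than Bayes. He also proposed, as a working hypothesis, that tighter second-order inequalities would keep improving the predictions.

Later work has supplied other inequalities [3] and objectives that use more than two models at a time [2]. This leaves a basic question unanswered. Do pairs of models, or small groups of them, carry enough information to find a good average at all? A negative answer would apply to every future bound of the same order.

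| Method, with infinite data | Worst-case excess cross-entropy |
|---|---|
| Bayes, PAC², PAC²$_T$, PAC$^m$ | $\infty$, already for $K=2$ |
| Uniform weights, or the best rule of order 1 | $\ln K$ |
| Best rule of order 2 | $\ln(K/2)$ |
| Best rule of order 3 | $\ln(K/4)+O(1/K)$ |
| Best rule of order $k\le\sqrt K$ | $\ln(K/k^2)\pm3$ |
| Best rule of order $\sqrt K\ll k\ll K$ | $\exp(-(\frac12+o(1))k^2/K)$ |

*Table 1: Loss relative to the best average of $K$ models.*

**Contributions:** We answer this question at every order (Table 1). The main construction gives about $K/(8k^2)$ data distributions that no group of $k$ models can tell apart, although their best averages are concentrated on disjoint sets of models. We match it with rules that weight each model by a polynomial in its randomized rank. A variant of these rules keeps the guarantee of never losing to Bayes. We also show that the lower bound persists for algorithms run on finite samples, and that it changes only by a $\ln\ln$ term when the rule may use the pointwise maximum of the likelihoods, as the bound of [1] does.

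## 2 Relevant prior work

Pairwise, or *tandem*, losses appear in [1] for model averaging and in [4] for majority votes. Futami et al. [3] give a second-order inequality based on the variance of the log-loss. Morningstar et al. [2] introduce the $m$-sample PAC$^m$ objective. These works prove upper bounds for particular objectives. Stacking [5] and predictively oriented posteriors [6] optimize the predictive loss itself, so they use all models jointly. The usefulness of pairwise diversity measures has long been questioned [7], recently also for language-model ensembles [8, 9].

The scale $\sqrt K$ is familiar from approximate inclusion–exclusion and approximate degree [10, 11], and so is the small-error behavior $e^{-\Theta(k^2/K)}$ [12, 13]. The closest results concern rankings. Halpern et al. [14] show that comparisons among fewer than all candidates cannot determine the plurality winner. Chierichetti et al. [15] show that slates of size $\Theta(\sqrt K)$ are necessary and sufficient to learn choice probabilities to a small constant error. Our problem differs in three ways. The rule sees numerical likelihoods as well as their order. The best average is not in general a distribution of winners. Finally, two indistinguishable instances can force a loss of at most $\ln2$, since a rule can hedge between them, so a bound of size $\ln(K/k^2)$ needs many instances that are indistinguishable simultaneously.

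We borrow several tools. The lower bound for $k\gg\sqrt K$ uses the dual polynomial of Bogdanov et al. [16]. The lower bounds for $k\le3$ use a lemma of Gravin et al. [17], followed by a repair step in the spirit of [18]. Our rank-based rule combines the exponential-race representation of choice probabilities [19] with the observation that certain positional scores can be computed from small comparisons [14, 20]. It uses discrete Chebyshev polynomials, which were applied to a related extremal problem in [21].

## 3 Background

The model family consists of $K\ge2$ densities $p_1,\dots,p_K$, possibly conditional on an input. Data come from a distribution $\nu$, and $\mathbb E$ denotes expectation under it. An *instance* is a family together with $\nu$. We make one assumption.

**Assumption 1.** $\mathbb E|\ln p_j(x)|<\infty$ for every $j$.

For a distribution $\rho$ on $[K]=\{1,\dots,K\}$, write
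$$p_\rho=\sum_j\rho_jp_j,\qquad CE(\rho)=-\mathbb E\ln p_\rho,\qquad L(j)=-\mathbb E\ln p_j .$$
The *regret* of $\rho$ is $\mathrm{Reg}_\nu(\rho)=CE(\rho)-\min_{\rho'}CE(\rho')$. The following certificate is classical [22, 23]. It follows by applying Jensen's inequality to $p_{\rho'}/p_\rho$.

**Lemma 1.** *For every $\rho$ and $j$, $CE(\rho)-L(j)\le\ln\mathbb E[p_j/p_\rho]$. Moreover, $\mathrm{Reg}_\nu(\rho)\le\ln\max_j\mathbb E[p_j/p_\rho]$.*

In particular, uniform weights have regret at most $\ln K$.

### 3.1 Second-order and multi-sample oracle bounds

Let $\bar p(x)=\max_jp_j(x)$ be the *envelope*, and let $\sigma_\rho^2(x)$ be the variance of $p_j(x)$ for $j\sim\rho$. With infinite data, Bayes minimizes $\sum_j\rho_jL(j)$. The PAC² and PAC²$_T$ oracle bounds of [1] subtract from this, respectively,
$$\mathbb V(\rho)=\mathbb E\frac{\sigma_\rho^2}{2\bar p^2},\qquad 
\mathbb V_T(\rho)=\mathbb E\Big[\Big(\frac{\ln p_\rho-\ln\bar p}{(\bar p-p_\rho)^2}+\frac1{p_\rho(\bar p-p_\rho)}\Big)\sigma_\rho^2\Big],$$
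where the integrand is zero if $\sigma_\rho^2=0$. The PAC$^m$ oracle bound [2] is $-\mathbb E\,\mathbb E_{j_1,\dots,j_m\sim\rho}\ln\frac1m\sum_ip_{j_i}$.

### 3.2 Learning rules of order $k$

The *$k$-profile* of an instance is the collection of the laws of $(p_j(x))_{j\in T}$ under $\nu$, for all $T\subseteq[K]$ with $|T|\le k$. A *rule of order $k$* is any map from the model family and the $k$-profile to a distribution $\rho$. We study
$$\mathcal R(K,k)=\inf_{\text{rules of order }k}\ \sup_{\text{instances}}\ \mathrm{Reg}_\nu(\rho).$$
Randomizing the rule does not help, because the regret is convex in $\rho$. Clearly $\mathcal R(K,K)=0$.

The definition covers the minimization of any objective
$$\mathbb E\,\mathbb E_{j_1,\dots,j_k\sim\rho}\,\ell(p_{j_1}(x),\dots,p_{j_k}(x))+\Omega(\rho),$$
with any loss $\ell$ and regularizer $\Omega$. So Bayes has order 1 and PAC$^m$ has order $m$. The variational objectives implemented in [1], which use two draws and replace $\bar p$ by a constant or by a function of those draws, have order 2. The bound with the exact envelope is covered by Theorem 3. The exact term $\mathbb V_T$ is not of this form, and we treat it only in the next section.

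## 4 Existing oracle bounds have unbounded regret

**Proposition 1.** *Let $K=2$ and fix $m$. The minimizers of the first-order, PAC², PAC²$_T$ and PAC$^m$ oracle bounds all have arbitrarily large regret on instances with two data points.*

*Proof sketch.* Let model 1 fail badly on one point, and let model 2 fail far worse on the other. Each objective puts almost all weight on model 1, while equal weights have cross-entropy at most $\ln2$. Full proof in Appendix A.2. ∎

So there is room to improve on these methods. The next section shows how much.

## 5 Minimax bounds for rules of order $k$

We begin with the orders most used in practice.

**Theorem 1 (Low orders).** *We have $\mathcal R(K,1)=\ln K$ and $\mathcal R(K,2)=\ln(K/2)$. For $K\ge4$,*
$$\ln(K/4)\le\mathcal R(K,3)\le\ln(K/4)+2/K.$$

*Proof sketch.* Rank the models at each data point, with large likelihood ratios between consecutive ranks. A random ranking can look uniform on every pair while its winner always belongs to a hidden set of two models. For triples, a hidden set of four suffices. The upper bounds come from Section 6. Full proof in Appendices A.3, A.5 and A.8. ∎

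For $\alpha\in[0,1]$, let $I(\alpha)=\frac{1+\alpha}2\ln(1+\alpha)+\frac{1-\alpha}2\ln(1-\alpha)$. Our main result covers all orders.

**Theorem 2 (All orders).** *Let $1\le k<K$ and $\Delta=2\sqrt K+2$.*

*(a) We have*
$$\ln\Big\lfloor\frac K{8k^2}\Big\rfloor\le\mathcal R(K,k)\le-\ln\big(1-e^{-k^2/(4K)}\big),$$
*where the lower bound applies when $K\ge8k^2$. Hence $|\mathcal R(K,k)-\ln(K/k^2)|\le3$ for all $k\le\sqrt K$.*

*(b) We have*
$$\tfrac12e^{-KI(\min\{1,(k+\Delta)/K\})}\le\mathcal R(K,k)\le3e^{-KI((k-\Delta)/K)},$$
*where the upper bound applies when $k\ge\Delta+\sqrt K$. Hence $\ln\mathcal R(K,k)=-(1+o(1))KI(k/K)$ whenever $k^2/K\to\infty$.*

The full proof is in Appendices A.5 and A.7. Since $I(\alpha)\sim\alpha^2/2$ near zero, regret $\varepsilon$ requires order $(1+o(1))\sqrt{2K\ln(1/\varepsilon)}$ when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(K)$. The lower bound in (a) rests on the following construction.

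**Lemma 2 (Hidden winners).** *Let $S_1,\dots,S_B\subseteq[K]$ be disjoint sets of size $8k^2$, and let $H\ge1$ be an integer. There are distributions $\nu_1,\dots,\nu_B$ on $\{0,\dots,H\}^K$ with identical marginals on every $k$ coordinates such that, under $\nu_b$, with probability at least $H/(H+1)$ the largest coordinate is unique and belongs to $S_b$.*

*Proof sketch.* Raising a random member of $S_b$ to the top changes the $k$-wise marginals by $1/|S_b|$ times the derivative of a polynomial of degree $k$. By interpolation at Chebyshev nodes, a signed perturbation of relative size $4k^2/|S_b|=1/2$ reproduces this change. We cancel it one level lower, cancel the side effect of that correction one level lower again, and so on. The corrections decay geometrically, so all probabilities stay nonnegative. Full proof in Appendix A.6. ∎

The construction does not need extreme likelihoods. Log-likelihood differences of at most $\lceil\ln K\rceil\ln K$ give the lower bound in (a) to within three nats (Appendix A.7).

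The envelope in $\mathbb V$ depends on all the models, so it might reveal more than the profile does. Let $\mathcal R^+(K,k)$ be the minimax regret when the rule knows the laws of $(\bar p(x),(p_j(x))_{j\in T})$ for all $|T|\le k$.

**Theorem 3 (Access to the envelope).** *If $N=K/k^2\ge3$, then*
$$\big|\mathcal R^+(K,k)-(\ln N-\ln\ln N)\big|\le6 .$$
*The lower bound holds even when all likelihoods belong to $\{1/K,1\}$.*

A proof is given in Appendix A.9. Empirical averages also contain information in their fluctuations, but this too is of little help.

**Corollary 1 (Finite samples).** *Let $K\ge32k^2$. Suppose that an algorithm, possibly randomized, sees $n$ i.i.d. observations only through the $k$-profile of their empirical distribution, and returns $\hat\rho_n$. For every $\varepsilon>0$ there is a fixed instance on which*
$$\limsup_{n\to\infty}\mathbb E\,\mathrm{Reg}_\nu(\hat\rho_n)\ge\ln\lfloor K/(32k^2)\rfloor-\varepsilon .$$

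A proof is given in Appendix A.10. The corollary applies to the minimizer of any empirical PAC-Bayes objective of order $k$, with any prior and any temperature schedule.

## 6 Learning with optimal rules of order $k$

### 6.1 Pairwise Learning

The optimal second-order rule is a convex program.

**Theorem 4.** *The objective*
$$\Phi(\rho)=-\binom K2^{-1}\sum_{i<j}\mathbb E\ln(\rho_ip_i+\rho_jp_j)$$
*has a minimizer on the simplex, and every minimizer has regret at most $\ln(K/2)$.*

A proof is given in Appendix A.3. Note that $\Phi$ is an upper bound on $CE$, and often a very loose one. The tightness of a bound and the regret of its minimizer are different things.

### 6.2 Rank-Based Learning

Applying the same idea to groups of $k$ models suggests a regret of $\ln(K/k)$. Reaching $\ln(K/k^2)$ takes a different rule. For $\rho$ with positive entries, draw independent standard exponential variables $\xi_1,\dots,\xi_K$ and set
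$$Y_j=\rho_jp_j(x)/\xi_j,\qquad R_j=\#\{i:Y_i>Y_j\}.$$
Given $x$, model $j$ has rank $R_j=0$ with probability $\rho_jp_j/p_\rho$. So the EM update for mixture weights is $\rho_j\leftarrow\mathbb P(R_j=0)$. We replace the indicator of rank zero by a polynomial $Q$:
$$\Psi_j(\rho)=\mathbb E\,Q(R_j).\tag{1}$$

**Theorem 5.** *Let $Q$ have degree at most $k-1$. Suppose that its values on $\{0,\dots,K-1\}$ are nonnegative and sum to one, and that $Q(0)>0$. Then there is a rule of order $k$ with regret at most $-\ln Q(0)$.*

*Proof sketch.* The map (1) is determined by the $k$-profile. At an interior fixed point, $\rho_j\ge Q(0)\rho_j\mathbb E[p_j/p_\rho]$, and Lemma 1 applies. Full proof in Appendix A.4. ∎

### 6.3 Learning without losing to Bayes

The second-order bound of [1] never does worse than the best single model. This property is compatible with the optimal regret, at the cost of about one order in the guarantee.

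**Theorem 6.** *For $2\le k\le K$, there is a rule of order $k$ whose output always satisfies*
$$CE(\rho)\le\min_jL(j)\qquad\text{and}\qquad\mathrm{Reg}_\nu(\rho)\le-\ln\big(1-e^{-(k-1)^2/(4(K-1))}\big).$$
*At an arbitrarily small additional cost in regret, the first inequality can be made strict on every instance where some model average beats all single models.*

A proof is given in Appendices A.4 and A.5.

## 7 Discussion

Pairs of models suffice to detect that averaging helps (Theorem 6), but not to find a good average (Theorem 1). With a million models, uniform weights guarantee a regret of $13.8$ nats, and no second-order rule can guarantee less than $13.1$. Constant regret requires groups of about $\sqrt K$ models, and groups of that size are enough.

These are worst-case statements, and they do not contradict the empirical gains reported in [1, 2, 3]. They show that a general guarantee for such methods needs further assumptions on the instance. For example, if $\nu$ is itself an average of square-integrable models, then the numbers $\mathbb E\,p_j$ already determine it.

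Two questions remain. We have not found the additive constant in Theorem 2(a) for $k\ge4$. Also, our rules are analyzed at the population level, and Theorem 5 obtains its output from a fixed-point theorem. We do not analyze the cost of computing it or of estimating it from data.

## Broader impact

This work is theoretical. It cautions against treating pairwise diversity scores as evidence that an ensemble is close to the best available one.

## A Proofs

### A.1 Conventions for the lower bounds

All lower bounds use one family of binary classifiers. The input is $z\in(0,1]^K$, model $j$ gives probability $z_j$ to the label 1, and the true label is always 1. Every finitely supported law on $(0,1]^K$ is then the law of the likelihood vector in an instance of this family. Since a model's likelihood determines its whole prediction, the lower bounds also cover diversity measures that compare predictions directly.

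A distribution on *levels* $\ell\in\{0,\dots,H\}^K$ and a number $\lambda>1$ define the instance with $p_j=\lambda^{\ell_j-H}$. For signed measures on a $K$-fold product, $\mu\equiv\mu'$ means that their marginals agree on every set of at most $k$ coordinates. A rule of order $k$ returns the same $\rho$ on equivalent instances. We write $h$ for the binary entropy in nats.

**Lemma A.1.** *Let $\rho$ be any distribution on $[K]$.*

*(i) If $\nu=(1-\tau)\nu'+\tau\nu''$, then $\mathrm{Reg}_\nu(\rho)\ge(1-\tau)\mathrm{Reg}_{\nu'}(\rho)-h(\tau)$.*

*(ii) If the highest level is almost surely attained at a unique index $J$, whose law is $w$, then*
$$\mathrm{Reg}_\nu(\rho)\ge\sum_jw_j\ln\frac{w_j}{\rho_j+1/\lambda}.$$

*(iii) If, with probability at least $1-\tau$, the highest level is attained at a unique index and this index is in $S$, then*
$$\mathrm{Reg}_\nu(\rho)\ge-(1-\tau)\ln\big(\rho(S)+|S|/\lambda\big)-h(\tau).$$

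*Proof.* (i) Let $\rho'$ be optimal for $\nu'$, and let $\rho''=(1-\tau)\rho'+\tau\rho$. Use $p_{\rho''}\ge(1-\tau)p_{\rho'}$ under $\nu'$, and $p_{\rho''}\ge\tau p_\rho$ under $\nu''$.

(ii) We have $p_w\ge w_Jp_J$ and $p_\rho\le(\rho_J+1/\lambda)p_J$.

(iii) Let $\nu'$ be $\nu$ conditioned on the event. Apply (i), (ii) and the log-sum inequality. ∎

### A.2 Proof of Proposition 1

Take two equally likely points with likelihood vectors $(1,e^{-b})$ and $(e^{-a},1)$, where $b>a>0$. Put $t=\rho_2$. All four objectives equal $a/2$ at $t=0$.

The first-order objective is $a/2+t(b-a)/2$. Since $\sigma_\rho^2\le p_\rho(\bar p-p_\rho)$, both $\mathbb V$ and $\mathbb V_T$ are at most 1. So the minimizers of the first three objectives satisfy $t\le2/(b-a)$. The PAC$^m$ objective is at least $t^mb/2$, so its minimizers satisfy $t^m\le a/b$.

In every case $t\to0$ as $b\to\infty$, and $CE(\rho)\ge-\frac12\ln(t+e^{-a})\to a/2$. Uniform weights have $CE\le\ln2$, and $a$ is arbitrary. ∎

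### A.3 Proof of Theorem 4

The function $\Phi$ is finite at uniform weights and lower semicontinuous by Fatou's lemma. So it has a minimizer $\rho$. Extend $\Phi$ to nonnegative vectors, so that $\Phi(c\rho)=\Phi(\rho)-\ln c$. Let $e_j$ be the $j$th unit vector. For $t>0$, minimality gives
$$\ln(1+t)\ge\Phi(\rho)-\Phi(\rho+te_j)=\binom K2^{-1}\sum_{i\ne j}\mathbb E\ln\Big(1+\frac{tp_j}{\rho_ip_i+\rho_jp_j}\Big)\ge\frac2K\,\mathbb E\ln\Big(1+\frac{tp_j}{p_\rho}\Big).$$
Divide by $t$ and let $t\downarrow0$. Monotone convergence gives $\mathbb E[p_j/p_\rho]\le K/2$, and Lemma 1 concludes. ∎

This also proves the upper bound for $k=2$ in Theorem 1. For $k=1$, use uniform weights.

### A.4 Proofs of Theorems 5 and 6

**Lemma A.2.** *Let $\Psi$ be a continuous map from the interior of the simplex to the simplex. Suppose that $\Psi_j(\rho)\ge\gamma_j\rho_j\mathbb E[p_j/p_\rho]$ for all $\rho$ and $j$, where $\gamma_j>0$. Then one can select, from $\Psi$ alone, a distribution $\rho$ with $\mathbb E[p_j/p_\rho]\le1/\gamma_j$ for all $j$.*

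*Proof.* Let $u$ be uniform and $0<\varepsilon<1$. By Brouwer's theorem, $(1-\varepsilon)\Psi+\varepsilon u$ has a fixed point $\rho^\varepsilon$ in the set $\{\rho:\min_j\rho_j\ge\varepsilon/K\}$. It satisfies $\mathbb E[p_j/p_{\rho^\varepsilon}]\le1/((1-\varepsilon)\gamma_j)$. Take a limit point as $\varepsilon\to0$ and apply Fatou's lemma. ∎

*Proof of Theorem 5.* Almost surely the ranks are a permutation of $0,\dots,K-1$. So (1) defines a probability vector. It is continuous in $\rho$ by dominated convergence, since ties have probability zero.

We have $R_j=\sum_{i\ne j}\mathbf 1\{Y_i>Y_j\}$. Hence $Q(R_j)$ is a linear combination of products of at most $k-1$ of these indicators. Each product involves at most $k$ models, so the $k$-profile determines $\Psi$.

Given $x$, the variables $1/Y_j$ are independent exponentials with rates $\rho_jp_j(x)$. Therefore
$$\Psi_j(\rho)\ge Q(0)\,\mathbb P(R_j=0)=Q(0)\,\rho_j\mathbb E[p_j/p_\rho].$$
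Apply Lemmas A.2 and 1. ∎

*Proof of Theorem 6.* Let $a$ minimize $L$. For $j\ne a$, let $R_j'$ be the rank of $Y_j$ among the $K-1$ models other than $a$. Appendix A.5, with $(K-1,k-1)$ in place of $(K,k)$, gives a polynomial $Q$ of degree at most $k-2$. It is a probability vector on $\{0,\dots,K-2\}$, and $Q(0)\ge1-e^{-(k-1)^2/(4(K-1))}$. Define
$$\Psi_j(\rho)=\mathbb E\big[Q(R'_j)\mathbf 1\{Y_j>Y_a\}\big]\quad(j\ne a),\qquad\Psi_a(\rho)=1-\sum_{j\ne a}\Psi_j(\rho).$$
As before, $\Psi$ is continuous and determined by the $k$-profile. The sum $\sum_{j\ne a}Q(R'_j)\mathbf 1\{Y_j>Y_a\}$ is at most 1, and it vanishes when $R_a=0$. So Lemma A.2 applies with $\gamma_a=1$ and $\gamma_j=Q(0)$ for $j\ne a$. Lemma 1 gives both inequalities.

Now suppose that some average beats model $a$. By Lemma 1, $\mathbb E[p_j/p_a]>1$ for some $j$. The derivative of $CE((1-t)e_a+te_j)$ at $t=0^+$ is $1-\mathbb E[p_j/p_a]<0$. So the best two-model average $\rho'$, which the 2-profile determines, has $CE(\rho')<L(a)$. Output $(1-\varepsilon)\rho+\varepsilon\rho'$. By convexity it strictly beats $a$, and its regret exceeds that of $\rho$ by at most $-\ln(1-\varepsilon)$. ∎

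### A.5 The upper bounds of Theorems 1 and 2

**Lemma A.3.** *For $0\le m\le K-1$, let $\beta_m=\prod_{i=0}^m\frac{K-1-i}{K+i}$. There is a polynomial $q_m$ of degree at most $m$ with*
$$q_m(0)=1,\qquad\sum_{r=1}^{K-1}q_m(r)^2=\frac{\beta_m}{1-\beta_m}.$$
*Moreover, $\beta_m\le e^{-(m+1)^2/K}$ and $\beta_m\le e^{-2KI(m/K)}$.*

*Proof.* The discrete Chebyshev polynomials $t_0,\dots,t_{K-1}$ [24, §2.8] have $\deg t_n=n$ and are orthogonal on $\{0,\dots,K-1\}$. They satisfy
$$|t_n(0)|=\prod_{i=1}^n(K-i),\qquad\|t_n\|^2=\frac K{2n+1}\prod_{i=1}^n(K^2-i^2).$$
With $\beta_{-1}=1$, this gives $t_n(0)^2/\|t_n\|^2=\beta_{n-1}-\beta_n$. So the polynomial $\sum_{n\le m}t_n(0)t_n/\|t_n\|^2$ has value $1-\beta_m$ at zero and squared norm $1-\beta_m$. Divide it by $1-\beta_m$ to obtain $q_m$.

The $i$th factor of $\beta_m$ is $(1-y)/(1+y)$ with $y=(2i+1)/(2K-1)$. It is at most $e^{-2y}\le e^{-(2i+1)/K}$, which gives the first estimate. For $i\ge1$, it is also at most $(K-v)/(K+v)$ for all $v\in[i-1,i]$. Hence
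$$-\ln\beta_m\ge\int_0^m\ln\frac{K+v}{K-v}\,dv=2KI(m/K).\qquad∎$$

*Theorem 2(a).* Take $d=\lceil k/2\rceil-1$ and $Q=(1-\beta_d)q_d^2$. Its degree is at most $k-1$, its values sum to one, and $Q(0)=1-\beta_d\ge1-e^{-k^2/(4K)}$. Apply Theorem 5. The resulting bound is at most $\ln(1+4K/k^2)$, which is at most $\ln(K/k^2)+\ln5$ when $k^2\le K$.

*Theorem 1, $k=3$.* Here $d=1$ and $Q(0)=(4K-2)/(K(K+1))$. So the regret is at most $\ln\frac K4+\ln\frac{K+1}{K-1/2}\le\ln\frac K4+\frac2K$.

*Theorem 2(b).* Take $d=\lceil\sqrt K\rceil-1$ and $m=k-1-2d$, so that $m\ge k-\Delta\ge\sqrt K$. Both $\beta_d$ and $\beta_m$ are at most $1/e$. Put
$$\epsilon=\sqrt{\beta_m/(1-\beta_m)}\le1.26\,e^{-KI(m/K)},\qquad\tilde Q=q_d^2\,(q_m+\epsilon).$$
For $r=1,\dots,K-1$ we have $|q_m(r)|\le\epsilon$, and so $0\le\tilde Q(r)\le2\epsilon\,q_d(r)^2$. These values sum to at most $2\epsilon$, while $\tilde Q(0)\ge1$. Normalize $\tilde Q$ and apply Theorem 5. The regret is at most $\ln(1+2\epsilon)\le3e^{-KI((k-\Delta)/K)}$. ∎

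### A.6 Proof of Lemma 2

Identify subsets of $[K]$ with vectors in $\{0,1\}^K$. We first imitate a random singleton by a small perturbation of the empty set.

**Lemma A.4.** *Let $S_1,\dots,S_B$ be disjoint sets of size $s$, and let $G_b$ be the law of a uniformly random singleton of $S_b$. There are a distribution $\Lambda$ on subsets of $\bigcup_bS_b$ and functions $g_1,\dots,g_B$ such that, for every $b$,*
$$|g_b|\le4k^2/s,\qquad\int g_b\,d\Lambda=0,\qquad G_b\equiv\delta_\emptyset+g_b\Lambda .$$

*Proof.* Let $u_i=\sin^2(i\pi/2k)$ for $i=0,\dots,k$. Let $c_i$ be the derivative at zero of the $i$th Lagrange basis polynomial for these nodes. Then
$$q'(0)=\sum_ic_iq(u_i)\qquad\text{whenever }\deg q\le k.\tag{2}$$
The product formula for the basis shows that $c_i$ has sign $(-1)^{i-1}$. Apply (2) to $q(u)=T_k(1-2u)$, where $T_k$ is the Chebyshev polynomial. Since $q(u_i)=(-1)^i$ and $q'(0)=-2k^2$, we get $\sum_i|c_i|=2k^2$.

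Draw an index $i$ with probability $|c_i|/(2k^2)$, and independent uniform signs $\epsilon_1,\dots,\epsilon_B$. Form a set $A$ by including each element of each block with sign $+1$ independently with probability $u_i$. Let $\Lambda$ be the law of $A$, and define
$$g_b(A)=\frac{4k^2}s\,\mathbb E[\operatorname{sign}(c_i)\,\epsilon_b\mid A].$$
The first two claims are immediate.

For the third, it suffices to compare the masses of the events $\{A\supseteq T\}$ for $|T|\le k$. They agree for $T=\emptyset$, and both vanish if $T$ contains an element outside the blocks. For any other $T$,
$$\int_{A\supseteq T}g_b\,d\Lambda=\frac2s\Big(\sum_ic_iu_i^{|T|}\Big)\,\mathbb E\big[\epsilon_b\mathbf 1\{\text{all blocks meeting }T\text{ have sign }+1\}\big].$$
By (2), the sum is 1 if $|T|=1$ and 0 otherwise. For a singleton $T$, the last expectation is $1/2$ if $T\subseteq S_b$ and 0 otherwise. The result is therefore $G_b(A\supseteq T)$. ∎

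*Proof of Lemma 2.* Take $s=8k^2$, so that $|g_b|\le1/2$. A sequence of sets $(A_1,\dots,A_H)$ defines levels by $\ell_j=\max\{t:j\in A_t\}$, with $\ell_j=0$ if $j$ is in no set. For measures on such sequences, $\equiv$ refers to the marginals of $(A_1\cap T,\dots,A_H\cap T)$ for $|T|\le k$. This relation is linear, is preserved by tensor products, and implies equivalence of the levels.

Fix $b$, and define
$$f_0=1,\qquad f_t(A_1,\dots,A_t)=1-g_b(A_t)\,f_{t-1}(A_1,\dots,A_{t-1}).$$
By induction, $0\le f_t\le2$ and $\int f_t\,d\Lambda^{\otimes t}=1$. So $X_t=f_t\Lambda^{\otimes t}$ is a probability measure, and
$$X_{t-1}\otimes g_b\Lambda=\Lambda^{\otimes t}-X_t.\tag{3}$$
Let $\nu_b$ be the law of the levels under the probability measure
$$\frac1{H+1}\Big[X_H+\sum_{t=1}^HX_{t-1}\otimes G_b\otimes\delta_\emptyset^{\otimes(H-t)}\Big].\tag{4}$$
In the $t$th term of the sum, one member of $S_b$ has level $t$ and every other model has a lower level. This proves the claim about the largest coordinate.

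By Lemma A.4 and (3), the $t$th term is equivalent to
$$X_{t-1}\otimes\delta_\emptyset^{\otimes(H-t+1)}-X_t\otimes\delta_\emptyset^{\otimes(H-t)}+\Lambda^{\otimes t}\otimes\delta_\emptyset^{\otimes(H-t)}.$$
The first two parts telescope. So (4) is equivalent to
$$\frac1{H+1}\sum_{t=0}^H\Lambda^{\otimes t}\otimes\delta_\emptyset^{\otimes(H-t)},$$
which does not depend on $b$. ∎

### A.7 The lower bounds of Theorem 2

*Part (a).* Apply Lemma 2 with $B=\lfloor K/(8k^2)\rfloor$. A rule returns the same $\rho$ on all $B$ instances, and $\rho(S_b)\le1/B$ for some $b$. By Lemma A.1(iii),
$$\mathrm{Reg}_{\nu_b}(\rho)\ge-\frac H{H+1}\ln\Big(\frac1B+\frac{8k^2}\lambda\Big)-h\Big(\frac1{H+1}\Big).$$
This tends to $\ln B$ as $H,\lambda\to\infty$. The choice $\lambda=K$, $H=\lceil\ln K\rceil$ already gives $\ln B-1-2\ln2$.

If $K\ge8k^2$, then $\ln B\ge\ln(K/k^2)-\ln16$. Otherwise $\ln(K/k^2)<3$. Together with Appendix A.5, this proves the last assertion of (a).

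*Part (b).* Let $a=\lfloor(K-k-1)/2\rfloor$ and $D=\sum_{j\le a}\binom Kj$. On $\{0,1\}^K$, write $\chi_U(y)=(-1)^{\sum_{i\in U}y_i}$. Following [16], define
$$\psi(y)=\chi_{[K]}(y)\Big(\sum_{|U|\le a}\chi_U(y)\Big)^2 .$$
Every character in $\psi$ has degree at least $K-2a>k$, so $\psi\equiv0$. Also $\psi(0)=D^2$, and $\sum_y|\psi(y)|=2^KD$ by orthogonality. The normalized positive and negative parts of $\psi$ are therefore equivalent distributions $\nu_+$ and $\nu_-$. They give the zero vector masses $\omega=2D/2^K$ and $0$, respectively.

Assign the levels
$$\ell_1=(K+1)(1-y_1),\qquad\ell_j=j+Ky_j\quad(j\ge2).$$
They are distinct, and model 1 is highest exactly when $y=0$. Each level depends only on its own coordinate, so the two instances are equivalent.

Let $\rho$ be their common output, and put $t=(\rho_1+1/\lambda)/(1+K/\lambda)$. Apply Lemma A.1(ii) and merge the indices $2,\dots,K$ by the log-sum inequality. Up to a term $\ln(1+K/\lambda)$, the regret is at least
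$$-\ln(1-t)\ge t\ \text{ under }\nu_-,\qquad\omega\ln\frac\omega t-\omega+t\ \text{ under }\nu_+.$$
The last expression is decreasing on $(0,\omega]$ and equals $\omega/e$ at $t=\omega/e$. So one of the two bounds is at least $\omega/e$. Letting $\lambda\to\infty$ gives $\mathcal R(K,k)\ge\omega/e$.

It remains to bound $\omega$. We use the standard estimate $2^{-K}\binom Kj\ge(2K)^{-1/2}e^{-KI(1-2j/K)}$ for $0\le j\le K/2$ [25]. If $a\ge\sqrt K$, sum it over the $\lceil\sqrt K\rceil$ largest integers $j\le a$. Each of them has $K-2j\le k+\Delta$. If $a<\sqrt K$, then $k+\Delta>K$, and we use $D/2^K\ge2^{-K}=e^{-KI(1)}$. In both cases
$$\omega\ge\sqrt2\,e^{-KI(\min\{1,(k+\Delta)/K\})}.$$
Since $\sqrt2/e>1/2$, the lower bound follows.

Finally, $I(\alpha)/\alpha^2$ extends to a positive continuous function on $[0,1]$. If $k^2/K\to\infty$, then $\Delta/k\to0$ and $KI(k/K)\to\infty$. So the exponents in the two bounds are both asymptotic to $KI(k/K)$. ∎

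### A.8 The lower bounds of Theorem 1

**Lemma A.5.** *Suppose that, for every $S\subseteq[K]$ of size $s$, there is a random ranking of $[K]$ whose first element lies in $S$ and whose restriction to each set of $k$ elements is uniformly distributed. Then $\mathcal R(K,k)\ge\ln(K/s)$.*

*Proof.* We use the following result [17, Lemma 2.4]. For every $\eta>0$ there are an integer $H$ and a random tuple $H\ge w_1>\dots>w_K\ge1$ of integers such that any two subtuples of equal length have laws within total variation distance $\eta$.

Draw $w$ independently of the ranking, and give level $w_r$ to the model in position $r$. Let $\nu_S$ be the resulting law. The levels of a set of $k$ models are determined by their relative order and by the subtuple of $w$ at their positions. Their law is thus within $\eta$ of a law that does not depend on $S$. Fix $S_0$ and put $\mu_S=\nu_S-\nu_{S_0}$. Every marginal of $\mu_S$ on at most $k$ coordinates has $\ell_1$ norm at most $4\eta$.

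We now make the equivalence exact. Let $\mu_S^U$ be the image of $\mu_S$ under the map that resets all coordinates outside $U$ to zero. Define
$$C_S=\sum_{|T|\le k}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\mu_S^U .$$
Then $\|C_S\|_1\le4\eta\,3^K$. We claim that $C_S\equiv\mu_S$. Integrate a function that depends only on a set $V$ of at most $k$ coordinates. The inner sum cancels unless $T\subseteq V$. By Möbius inversion, the remaining terms add up to the integral against $\mu_S^V$, which equals the integral against $\mu_S$.

Let $W_S=\sum_{S'}|C_{S'}|-C_S$. This is a nonnegative measure of mass $\kappa=\sum_{S'}\|C_{S'}\|_1$, because $C_S$ has total mass zero. The distributions $(\nu_S+W_S)/(1+\kappa)$ are all equivalent to $(\nu_{S_0}+\sum_{S'}|C_{S'}|)/(1+\kappa)$.

A rule returns the same $\rho$ on all of them, and $\rho(S)\le s/K$ for some $S$. Apply Lemma A.1(iii) with $\tau=\kappa/(1+\kappa)$, and let $\eta\to0$ and $\lambda\to\infty$. ∎

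For $k=1$, the hypothesis holds trivially with $s=1$.

For $k=2$, take $s=2$. Fix a ranking that starts with one member of $S$ and ends with the other. Use it or its reverse, each with probability $1/2$.

For $k=3$, take $s=4$. Give the models outside $S$ independent uniform scores in $(0,1)$. Give score 2 to a uniformly random member of $S$, and score $1/3$ to the other three. Rank by decreasing score, breaking ties uniformly at random. The ranking is exchangeable within $S$ and within its complement, so only mixed triples need checking.

- If a triple has one member of $S$, that member is first with probability $\frac14+\frac34\cdot\frac19=\frac13$, and last with probability $\frac34\cdot\frac49=\frac13$.
- If a triple has two members of $S$, the remaining model is first with probability $\frac12\cdot\frac23=\frac13$, and last with probability $\frac13$.

So every triple is uniformly ordered. ∎

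### A.9 Proof of Theorem 3

*Lower bound.* We may assume $N/\ln N>e^6$, since otherwise the claim is trivial. Put
$$s=\lceil4k^2\ln N\rceil\le5k^2\ln N\le K/2,\qquad\tau=4k^2/s\le1/\ln N .$$
Apply Lemma A.4 to $B=\lfloor K/(2s)\rfloor\ge K/(4s)$ blocks of size $s$. At least $K/2$ models are outside the blocks. Since $|g_b|\le\tau$,
$$(1-\tau)G_b+\big(\tau-(1-\tau)g_b\big)\Lambda$$
is a probability measure. It is equivalent to $(1-\tau)\delta_\emptyset+\tau\Lambda$ for every $b$.

Draw $A$ from this measure, and independently draw a uniformly random model $J$ outside the blocks. Give likelihood 1 to the models in $A\cup\{J\}$, and $1/K$ to the others. The envelope is identically 1, so the rule returns the same $\rho$ for all $b$.

Choose $b$ with $\rho(S_b)\le4s/K$. Under the component $A\sim G_b$, uniform weights on $S_b$ have predictive likelihood at least $1/s$, whereas
$$\mathbb E\,p_\rho\le\rho(S_b)/s+2/K+1/K\le7/K.$$
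By Jensen's inequality, the regret under this component is at least
$$\ln\frac K{7s}\ge\ln N-\ln\ln N-\ln35.$$
The right side lies in $[0,\ln N]$, so multiplying it by $1-\tau$ loses at most 1. Lemma A.1(i) loses at most a further $\ln2$. Finally, $\ln35+1+\ln2<6$.

*Upper bound.* Let $n=k+1$. For $v=\sin^2\theta$ with $\theta\in[0,\pi/2]$, define
$$w(v)=1-\frac{\sin^2n\theta}{n^2\sin^2\theta}=\frac2{n^2}\sum_{i,j=1}^n\sin^2((i-j)\theta).$$
This is a polynomial of degree $k$ in $v$, with $w(0)=0$. Put $y=\min\{1,n^2v\}$. We claim that
$$y/\pi^2\le w(v)\le\min\{1,n^2v/3\}\le y,\qquad0\le1-w(v)\le1/(n^2v).\tag{5}$$
The second statement and $w\le1$ follow from the first formula for $w$. The bound $w\le n^2v/3$ follows from $|\sin r\theta|\le|r|\sin\theta$ and $\sum_{i,j}(i-j)^2=n^2(n^2-1)/6$. If $n\theta\le\pi/2$, then $|\sin r\theta|\ge\frac2\pi|r|\sin\theta$ for $|r|<n$, so $w\ge\frac4{3\pi^2}(n^2-1)v\ge n^2v/\pi^2$. Otherwise $n\sin\theta\ge\sqrt2$, so $w\ge1/2$. This proves (5).

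Let $a=\ln(2N)$, and define the polynomial of degree at most $k$
$$q(v)=\int_0^v\frac{w(u)}u\,du+a\,w(v).$$
By (5), the integral minus $\max\{0,\ln(n^2v)\}$ lies in $[-1,1/3]$. Hence
$$-\tfrac13+\ln y-ay\ \le\ \ln(n^2v)-q(v)\ \le\ 1+\ln y-ay/\pi^2 .$$
For $v\in[1/(2K),1]$ we have $y\in[e^{-a},1]$. The right side is at most $\ln(\pi^2/a)$. The left side is concave in $y$, so it is at least $-a-\frac13-\frac1e$. Thus the oscillation of $\ln v-q(v)$ on this interval is at most $a-\ln a+3$.

The rule maximizes $\mathbb E\,q(p_\rho/\bar p)$ over the weights with $\min_j\rho_j\ge1/(2K)$. Each monomial of this objective involves $\bar p$ and at most $k$ models, so the rule is allowed. On this set of weights, $p_\rho/\bar p\in[1/(2K),1]$. The output therefore loses at most $a-\ln a+3$ to the best weights in the set. These lose at most $\ln2$ to the optimum, as we see by averaging the optimum with uniform weights. The total is less than $\ln N-\ln\ln N+6$. ∎

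### A.10 Proof of Corollary 1

Apply Lemma 2 at order $2k$, with $B=\lfloor K/(32k^2)\rfloor$. Mix each $\nu_b$, with weight $\eta>0$, with the average of $\nu_1,\dots,\nu_B$. The resulting distributions have the same finite support and the same $2k$-wise marginals.

Let $\phi(x)$ be the vector of indicators of all level configurations on all sets of at most $k$ models. The empirical $k$-profile is a function of $\sum_{i\le n}\phi(x_i)$. The product of two coordinates of $\phi$ involves at most $2k$ models. So $\phi(x)$ has the same mean, covariance and support in all $B$ instances.

We use the local limit theorem for lattice vectors [26, §22]. It states that a sum of $n$ i.i.d. finitely supported lattice vectors is within $o(1)$, in total variation, of a discretized Gaussian determined by the mean, the covariance and the minimal affine lattice containing the support. Consequently, the laws of $\hat\rho_n$ in the $B$ instances are within $o(1)$ of each other.

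In the first instance, some $b$ satisfies $\mathbb E\hat\rho_n(S_b)\le1/B$ for infinitely many $n$. Along this subsequence, $\mathbb E\hat\rho_n(S_b)\le1/B+o(1)$ in instance $b$. Lemma A.1(iii), with $\tau=\eta+1/(H+1)$, and Jensen's inequality give
$$\limsup_n\mathbb E\,\mathrm{Reg}(\hat\rho_n)\ge-(1-\tau)\ln\Big(\frac1B+\frac{32k^2}\lambda\Big)-h(\tau).$$
For small $\eta$ and large $H$ and $\lambda$, this exceeds $\ln B-\varepsilon$. ∎
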